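# Necessary Logarithms in Noisy Inductive Matrix Completion Under Sparse Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Soni, Chevalier and Jain bounded the error of inductive matrix completion under general noise by a term of order $(1+\mathcal D)s\log(n_1\vee n_2)/m$. Here $s$ counts the nonzero entries of the two unknown factors, $m$ is the expected number of observations, and $\mathcal D$ bounds the divergence between two observation laws. This paper determines how much of the logarithm is necessary. For every regular noise model with a monotone response, we find the minimax risk over worst-case features up to constant factors. The logarithmic term is governed by a single index, which measures how abruptly the response can leave a plateau. The term can be dropped for all problem sizes if and only if the response is quasisymmetric. Clipping costs a factor $\log(m/s)$, even in ordinary low-rank completion, and a smooth, strictly increasing response can cost $\log\log(m/s)$. Without monotonicity, the original bound cannot be improved.

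## 1. Introduction

Inductive matrix completion (IMC) estimates a matrix from noisy samples of its entries, using known features of its rows and columns. Under the sparse factor model of [1], the target is
$$\mathbf X^*=\mathbf A\mathbf P^*\mathbf Q^*\mathbf B .$$
The features $\mathbf A\in\mathbb R^{n_1\times r_1}$ and $\mathbf B\in\mathbb R^{r_2\times n_2}$ are known. The factors $\mathbf P^*\in\mathbb R^{r_1\times r}$ and $\mathbf Q^*\in\mathbb R^{r\times r_2}$ are unknown and have $s$ nonzero entries in total.

The main theorem of [1] allows an arbitrary noise model. Apart from a discretization error, it gives a per-element risk of order
$$\frac{(1+\mathcal D)\,s\log(n_1\vee n_2)}{m}.\tag{1}$$

In IMC the dimensions $n_1,n_2$ can be arbitrarily large compared with the number of parameters. They enter (1) through the grid on which the factors are encoded, so one might expect the logarithm to be an artifact of the proof. We show that this depends on the noise model, and we identify the property that decides it.

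### 1.1 Related Works

The bound (1) extends the analysis of sparse factor models in [2]. Sambasivan and Haupt [3] gave lower bounds for the setting of [2] under Gaussian, Laplace, Poisson and one-bit noise. These scale as the degrees of freedom divided by $m$ and leave a logarithmic gap. For additive noise, sharp rates for several structured classes appear in [4], and IMC with incoherent features is analyzed in [5]. For quantized observations, the bounds of [6, 7] involve link-dependent constants, and the low-rank upper and lower bounds of [7] again differ by a logarithm. Unknown monotone links are studied in [8].

Two general results are closest to ours. Baraud and Chen [9] obtain squared Hellinger risk of order $V(1+\log_+(m/V))/m$ for exponential-family regression over a VC-subgraph class of dimension $V$. A monotone link does not increase $V$, so this gives the same bound for all links. Massart and Nédélec [10] showed that a logarithm is necessary for classification with bounded label noise over sufficiently rich classes, which corresponds to a step response. Our lower bound adapts their use of small, disjoint perturbations to general responses and sparse factorizations. To our knowledge, neither the rate for a general monotone response nor the characterization by quasisymmetry was known.

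The matching upper bound uses the local entropy principle of Le Cam and Birgé [11], a likelihood argument from [12], and the envelope argument for VC classes [13]. It also adapts the majority-of-three analysis of Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [14]. The main new ingredient is the entropy bound of Lemmas 2 and 3.

### 1.2 Specific Contributions

Theorem 1 gives a lower bound for every regular monotone noise model and matches it at every sparsity and signal-to-noise ratio. Corollary 1 identifies the models that admit the parametric rate. Theorem 2 shows that the full product in (1) is necessary once monotonicity is dropped. Corollary 2 specializes the rate to Gaussian noise that follows a nonlinearity.

### 1.3 Preliminaries

For densities $p$ and $q$, let $\mathsf D(p\|q)$ be the Kullback–Leibler divergence and $\mathsf A(p,q)=\int\sqrt{pq}$ the Hellinger affinity. For a family $(p_x)$, we use the loss of [1],
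$$\ell(x,y)=-2\log\mathsf A(p_x,p_y).$$
Jensen's inequality gives $\ell(x,y)\le\mathsf D(p_x\|p_y)$.

Scalar functions act entrywise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\|\cdot\|_0$ for the number of nonzero entries and $\|\cdot\|_{\max}$ for the largest magnitude. The letter $C$ denotes an absolute constant that may change between occurrences. The symbols $\lesssim_K$ and $\asymp_K$ hide constants that depend only on $K$.

We use Warren's theorem [15] in the form given in [16, Corollary 2.1]:

**(W)** If $k\ge s$, then $k$ real polynomials of degree at most $q$ in $s$ variables realize at most $(8eqk/s)^s$ sign vectors in $\{-1,0,1\}^k$.

## 2. Problem Statement and Minimax Result

Throughout, we assume
$$3\le r\le r_i\le n_i,\qquad r\le s_i\le rr_i\quad(i=1,2),\qquad 1\le m\le n_1n_2/2 .$$
Let $I=[-R,R]$, and consider the class
$$\mathcal X=\mathcal X(\mathbf A,\mathbf B)=\{\mathbf X=\mathbf{APQB}:\ \|\mathbf P\|_0\le s_1,\ \|\mathbf Q\|_0\le s_2,\ \|\mathbf X\|_{\max}\le R\}.$$
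Put
$$s=s_1+s_2,\qquad \kappa_i=s_i\log(err_i/s_i),\qquad \kappa=\kappa_1+\kappa_2 .$$
Thus $\kappa\ge s$, with equality for dense factors.

Each location belongs to the sample $\mathcal S$ independently with probability $\gamma=m/(n_1n_2)$. At the sampled locations we observe independent variables $Y_{ij}\sim p_{X^*_{ij}}$. Since (1) holds without any incoherence condition on the features, the relevant benchmark is
$$\mathcal R^*=\sup_{\mathbf A,\mathbf B}\ \inf_{\widehat{\mathbf X}}\ \sup_{\mathbf X^*\in\mathcal X(\mathbf A,\mathbf B)}\frac1{n_1n_2}\,\mathbb E\sum_{i,j}\ell(\widehat X_{ij},X^*_{ij}).$$
The estimator knows the class and the noise model. It may be randomized and may return any matrix with entries in $I$.

We call $(p_x)_{x\in I}$ **$K$-regular with response $F$** if $F:I\to\mathbb R$ is nonconstant and, for all $x,y\in I$,
$$(F(x)-F(y))^2\le\ell(x,y)\le\mathsf D(p_x\|p_y)\le K(F(x)-F(y))^2.\tag{2}$$
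Write $\Delta=\sup F-\inf F$ and $\mathcal D=\sup_{x,y}\mathsf D(p_x\|p_y)$, so that $\Delta^2\le\mathcal D\le K\Delta^2$.

The following models are regular for any nonconstant link $f$, continuous or not. The last two rows use $\mathsf D\le\chi^2$.

| Observation law | $F$ | $K$ |
|---|---|---|
| $N(f(x),\sigma^2)$, any $\sigma>0$ | $f/(2\sigma)$ | $2$ |
| Bernoulli$(f(x))$, $\alpha\le f\le1-\alpha$ | $f$ | $1/(\alpha(1-\alpha))$ |
| Poisson$(f(x))$, $0<f_-\le f\le f_+$ | $\sqrt f$ | $4f_+/f_-$ |

For nondecreasing $F$, define the **plateau index** at resolution $\delta>0$ by
$$T_F(\delta)=\sup\ \min\left\{\frac{|b-a|}{|c-b|},\ \frac{|F(c)-F(b)|}{|F(b)-F(a)|+\delta}\right\}.\tag{3}$$
The supremum runs over $a,b,c\in I$ with $a<b<c$ or $c<b<a$. The index is large when a long interval on which $F$ is nearly flat adjoins a short interval on which $F$ changes much more. It always satisfies $T_F(\delta)\le\Delta/\delta$.

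**Theorem 1.** *For every $K$-regular noise model with nondecreasing response $F$,*
$$\mathcal R^*\asymp_K\min\left\{\mathcal D,\ \frac{(1+\mathcal D)\,\kappa+s\log\bigl(1+T_F(\sqrt{s/m})\bigr)}{m}\right\}.$$
*The lower bound remains valid under the restrictions $\|\mathbf A\|_{\max},\|\mathbf B\|_{\max},\|\mathbf P\|_{\max}\le1$ and $\|\mathbf Q\|_{\max}\le4R$.*

The rate does not involve $n_1$ or $n_2$, and its constants are uniform over all monotone responses. The plateau term is added to the term containing $\mathcal D$, whereas (1) multiplies its logarithm by $1+\mathcal D$.

The theorem also covers ordinary low-rank completion. When $r_i=n_i$ and $s_i=rn_i$, identity features give all bounded matrices of rank at most $r$. This class contains every other $\mathcal X(\mathbf A,\mathbf B)$, so it attains the supremum in $\mathcal R^*$.

The result concerns statistical limits in a well-specified model, and our estimator is not computationally efficient. Because the constants depend on $K$, the theorem does not give sharp rates for Bernoulli or Poisson models whose means approach zero.

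Call $F$ **quasisymmetric** if there is a constant $C_F$ such that
$$|F(c)-F(b)|\le C_F|F(b)-F(a)|\qquad\text{for all }a,c\in I\text{ and }b=(a+c)/2 .$$
This is the condition of Beurling and Ahlfors [17].

**Corollary 1.** *Fix a regular noise model with nondecreasing response $F$. The bound $\mathcal R^*=O(\kappa/m)$ holds uniformly over all problem sizes if and only if $F$ is quasisymmetric. Otherwise $m\mathcal R^*\to\infty$ as $m\to\infty$, for every fixed choice of $r,r_1,r_2,s_1,s_2$.*

Monotonicity is essential to any improvement of (1).

**Theorem 2.** *Let $n_1=n_2=n\ge8$ and $n\ge(r_1\vee r_2)\log_8n$. For every $\mathcal D>0$ there is a $2$-regular Gaussian model, with this value of $\mathcal D$, for which*
$$\mathcal R^*\gtrsim\min\left\{\mathcal D,\ \frac{(1+\mathcal D)\,s\log n}{m}\right\}.$$
*This holds under the amplitude restrictions of Theorem 1, and the response has Lipschitz constant $O(n\Delta/R)$.*

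Under those restrictions, the Lipschitz bound makes the discretization error in [1] of order at most $\mathcal D/m$ on a grid with $n^5$ levels. The general theorem of [1] is therefore optimal up to a constant on this example.

### 2.1 Implications for Gaussian Noise

Suppose $Y_{ij}=f(X^*_{ij})+\sigma Z_{ij}$, where the $Z_{ij}$ are standard normal and $f$ is known and nondecreasing. Let $\mathcal R_f^*$ be the minimax risk for the loss $\|f(\widehat{\mathbf X})-f(\mathbf X^*)\|^2/(n_1n_2)$, and let $\Delta_f=f(R)-f(-R)$.

**Corollary 2.** *With absolute constants,*
$$\mathcal R_f^*\asymp\min\left\{\Delta_f^2,\ \frac{(\sigma^2+\Delta_f^2)\kappa+\sigma^2s\log\bigl(1+T_f(2\sigma\sqrt{s/m})\bigr)}m\right\}.$$
*In particular, let $R=\sigma=1$, let both factors be dense, so that $s=r(r_1+r_2)$, and let $m\ge Cs$. Then the rates are as follows.*

| Link $f(x)$ | Order of $\mathcal R_f^*$ |
|---|---|
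| $x$ | $s/m$ |
| $\operatorname{sgn}(x)\,e^{-1/\lvert x\rvert}$ | $(s/m)\log\log(m/s)$ |
| $\max(x,\alpha x)$, $0\le\alpha\le\frac12$ | $(s/m)\log\min(1/\alpha,\ m/s)$ |
| $x$ clipped to $[-\frac12,\frac12]$, or rounded to the nearest integer | $(s/m)\log(m/s)$ |

For clipped observations, (1) thus has the correct order whenever $m/s$ is at least a fixed positive power of $n_1\vee n_2$. Also, for rank-$r$ matrices of size $n\times n$, the minimax error for the clipped matrix is of order $(nr/m)\log(m/nr)$, against $nr/m$ without clipping. This happens even though clipping can only reduce the distance between two matrices.

## 3. Proofs

### 3.1 Proof of Theorem 1: Lower Bound

By (2), it suffices to bound the squared error in $F(\mathbf X^*)$ from below.

Both constructions use $\mathbf Q=4R[\mathbf I_r\ \ \mathbf 0]$, which has $r\le s_2$ nonzero entries. All unspecified entries of $\mathbf A,\mathbf P,\mathbf B$ are zero. Transposing and moving the scalar $4R$ exchanges the two factors, so in each construction we may choose which factor carries the unknown parameters.

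We place independent uniform priors on parameters that control disjoint blocks of entries. For each block, the data outside it then act only as independent randomization. Lower bounds for the blocks may therefore be added.

We also use an elementary fact:

**(F)** For positive integers $u_0,v_0$ and real $y\in[1,u_0v_0]$, there are positive integers $u\le u_0$ and $v\le v_0$ with $y/2\le uv\le y$.

Indeed, take $(u,v)=(\lfloor y\rfloor,1)$ if $y\le u_0$, and $(u_0,\lfloor y/u_0\rfloor)$ otherwise.

**Step 1: the term $(1+\mathcal D)\kappa$.** Assume $\kappa_1\ge\kappa_2$. Set $k=\lfloor s_1/r\rfloor$ and $h=1+\lfloor\log_2(r_1/k)\rfloor$. Let $\mathbf H$ be the $h\times2^{h-1}$ matrix whose columns are the sign vectors with first entry $+1$. Since $kh\le k2^{h-1}\le r_1\le n_1$, the matrix $\mathbf I_k\otimes\mathbf H$ fits inside $\mathbf A$.

Give each column of $\mathbf P$ one entry $\pm1/4$ in each of the $k$ groups of coordinates. Then $\|\mathbf P\|_0\le s_1$, and $4R(\mathbf I_k\otimes\mathbf H)\mathbf P$ ranges over all $kh\times r$ matrices with entries $\pm R$. The number of free signs is
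$$N=khr\ge\kappa_1/4\ge\kappa/8 .$$

Take $\mathbf B$ to contain $\mathbf I_r$ in its first $r$ rows. Repeating rows of $\mathbf A$ and columns of $\mathbf B$ lets each sign control a $u\times v$ block, for any $u\le u_0=\lfloor n_1/(kh)\rfloor$ and $v\le v_0=\lfloor n_2/r\rfloor$. Note that $u_0v_0\ge n_1n_2/(4N)$. Apply (F) with
$$y=\min\left\{u_0v_0,\ \frac1{2\gamma}\max\Bigl(1,\frac1{K\Delta^2}\Bigr)\right\}\ge1 .$$

A block is sampled at all with probability at most $\gamma uv$. Together with Pinsker's inequality, this bounds the total variation distance between its two data laws by
$$\min\bigl\{\gamma uv,\ \sqrt{\gamma uvK\Delta^2/2}\bigr\}\le\tfrac12 .$$
Every test for the sign therefore errs with probability at least $1/4$. When the test that selects the nearer hypothesis errs, the squared error on the block is at least $uv\Delta^2/4$. Hence
$$\mathcal R^*\ge\frac{Nuv\Delta^2}{16n_1n_2}\gtrsim_K\min\left\{\Delta^2,\frac{(1+\Delta^2)N}m\right\}.\tag{4}$$

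**Step 2: the plateau term.** Let $\delta=\sqrt{s/m}$ and $T=T_F(\delta)/2$. If $\log T\le32K(1+\Delta^2)$, the plateau term is $O_K((1+\Delta^2)\kappa)$ and (4) suffices.

Otherwise, choose $a,b,c$ for which the minimum in (3) is at least $T$. With $\Gamma=|F(c)-F(b)|$, we have
$$|c-b|\le|b-a|/T,\qquad |F(b)-F(a)|\le\Gamma/T,\qquad T\delta\le\Gamma\le\Delta.\tag{5}$$
Let $M=\lfloor\sqrt T\rfloor$. Then $M\ge4$ and $\log M\ge\frac14\log T\ge8K\Delta^2$. Since $T\ge\Delta^2$, we also have $M\le T/\Delta\le\sqrt{m/s}$.

For $\theta,z\in\mathcal Z=\{1/M,2/M,\dots,1\}$, define
$$q_\theta(z)=c+(a-c)(z-\theta)^2 .$$
Then $q_\theta(\theta)=c$. For $z\ne\theta$ we have $1/T\le(z-\theta)^2\le1$, so (5) places $q_\theta(z)$ between $a$ and $b$. The three coefficients of $q_\theta$ have magnitude at most $4R$.

We now embed order $s$ independent copies of this family. Assume $s_1\ge s_2$, and set $k_1=\max(1,\lfloor s_1/(3r)\rfloor)$ and $k_2=\lfloor r/3\rfloor$. Then
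$$3k_1\le r_1,\qquad 3k_2\le r,\qquad s_1/36\le k_1k_2\le s_1/3 .$$
Form $k_1$ groups of $u_1=\lfloor n_1/k_1\rfloor$ rows and $k_2$ groups of $v_1=\lfloor n_2/k_2\rfloor$ columns. Their sizes satisfy
$$u_1v_1\ge\frac{n_1n_2}{2s}\ge\frac ms\ge M^2 .$$
Reserve three feature coordinates for each group. For column groups, take these among the first $r$ coordinates.

Suppose $u_1\ge v_1$, so that $u_1\ge M$. In each row group, and for each $z\in\mathcal Z$, give $u\le\lfloor u_1/M\rfloor$ rows the features $(1,z,z^2)$. In each column group, give $v\le v_1$ columns the features $(1,0,0)$. Each pair of groups has its own $3\times3$ submatrix of $\mathbf P$. Fill the first column of that submatrix with the coefficients of $q_\theta/(4R)$, using a separate $\theta$ for each pair.

If $v_1>u_1$, exchange the two kinds of features and fill the first row of each submatrix instead. In both cases $\|\mathbf P\|_0\le s_1$.

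We obtain $k_1k_2$ blocks. Each consists of $M$ strips of $w=uv$ entries, and strip $z$ has value $q_\theta(z)$. By (F), we can arrange $y/2\le w\le y$ for any $y\in[1,n_1n_2/(4sM)]$. Choose
$$y=\frac{\log M}{8K\gamma\Gamma^2}.$$
This is at least $1$ because $\log M\ge8K\Delta^2$. By (5) it is at most $n_1n_2\log M/(8sT^2)\le n_1n_2/(4sM)$.

Compare the data law of one block with the law obtained when all its entries equal $b$. For every $\theta$, the divergence is at most
$$K\gamma w\,(\Gamma^2+M\Gamma^2/T^2)\le2K\gamma w\Gamma^2\le\tfrac14\log M .$$
This also bounds the mutual information between $\theta$ and the data. By Fano's inequality, any estimate of $\theta$ errs with probability at least $1/4$.

By monotonicity, distinct values of $\theta$ give response blocks at squared distance at least $2w\Gamma^2$. The expected squared error on each block is therefore at least $w\Gamma^2/8$, and
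$$\mathcal R^*\ge\frac{k_1k_2w\Gamma^2}{8n_1n_2}\ge\frac{k_1k_2\log M}{128Km}\gtrsim_K\frac{s\log(1+T_F(\delta))}{m}.$$
Together with (4), this proves the lower bound. ∎

### 3.2 Proof of Theorem 1: Upper Bound

We first show that plateaus are the only source of excess local entropy. The idea is to test all coordinates at once with a single random polynomial, whose degree depends only on the plateau index.

**Lemma 1.** *Let $\Theta\subset\mathbb R^s$ be finite. Suppose a random polynomial of degree at most $q$ gives different signs to each pair of distinct points of $\Theta$ with probability at least $\pi>0$. Then $|\Theta|\le(32eq/\pi)^{2s}$.*

*Proof.* Write $|\Theta|=u^s$ with $u\ge1$, and take
$$k=\max\bigl(s,\lceil2\pi^{-1}\log|\Theta|\rceil\bigr)\le s(1+2\log u)/\pi\le4s\sqrt u/\pi$$
independent copies of the polynomial. The expected number of pairs that no copy separates is at most $\frac12|\Theta|^2e^{-\pi k}<1$. Some outcome therefore separates all pairs. By (W), $u\le8eqk/s\le32eq\sqrt u/\pi$. ∎

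Fix $\delta>0$ and an integer $T>T_F(\delta)$. Set $L=2T+1$ and $k=2T^2$, so that $(1+1/T)^k\ge L$. For a closed interval $U=[u,v]\subset I$, let
$$\omega(U)=F(v)-F(u)+\delta .$$
For closed intervals $U\subset V\subset I$ of positive length,
$$|V|\le(1+1/T)|U|\quad\Longrightarrow\quad\omega(V)\le L\,\omega(U).\tag{6}$$
Indeed, $V$ extends $U$ by at most $|U|/T$ on each side. By (3), each extension adds at most $T\omega(U)$. Iterating (6) along nested intervals gives, with no restriction on $|V|/|U|$,
$$\omega(V)\le L\,(|V|/|U|)^k\,\omega(U).\tag{7}$$

**Lemma 2.** *Fix $x_0\in I$ and let $\rho(x)=|F(x)-F(x_0)|+\delta$. For each $t>L\delta$ there is a nonnegative polynomial $g$ of degree at most $4k(k+2)$ such that, for $x\in I$,*
$$\rho(x)\le t\ \Longrightarrow\ g(x)\le(\rho(x)/t)^4,\qquad\qquad \rho(x)>2Lt\ \Longrightarrow\ g(x)\ge1 .$$

*Proof.* The set $J=\{x\in I:\rho(x)\le t\}$ is an interval containing $x_0$. If $J=I$, take $g=0$. Otherwise let $w$ be its length and $z$ its midpoint.

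We first check that $w>0$. Let $y\to x_0$ from one side within $I$. Apply (6) with $V$ the interval from $x_0$ to $y$, and $U$ the interval from $x_0+(y-x_0)/(T+1)$ to $y$. Since $F$ has one-sided limits, $\omega(U)\to\delta$. Hence $\limsup\rho(y)\le L\delta<t$.

Define
$$g(x)=\left[\left(\frac{2T(x-x_0)}w\right)^{k}\left(\frac{2(x-z)}{(1+1/T)w}\right)^{k(k+1)}\right]^4 .$$

If $\operatorname{dist}(x,J)\ge w/(2T)$, both factors have magnitude at least one, so $g(x)\ge1$. If $\operatorname{dist}(x,J)<w/(2T)$, choose a closed interval $U\subset J$ that contains $x_0$ and has length sufficiently close to $w$. Then (6) applies to the convex hull $V$ of $U\cup\{x\}$ and gives
$$\rho(x)\le\omega(V)\le L\omega(U)\le2Lt .$$
This proves the second implication.

For the first, note that $g(x_0)=0$, and let $x\in J\setminus\{x_0\}$. Take $y\in I\setminus J$ arbitrarily close to $J$. Apply (7) to the hulls of $\{x_0,x\}$ and $\{x_0,x,y\}$. Since $\rho(y)>t$, we obtain in the limit
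$$(|x-x_0|/w)^k\le L\rho(x)/t .$$
Also $|x-z|\le w/2$. The bracket defining $g(x)$ thus has magnitude at most
$$(2T)^k\,L\,\frac{\rho(x)}t\,L^{-(k+1)}\le\frac{\rho(x)}t .\qquad∎$$

**Lemma 3.** *Let $\phi:\mathbb R^s\to\mathbb R^N$ have polynomial coordinates of degree at most two. Let $x^0\in I^N$ and $\varepsilon\ge\delta\sqrt N$. Suppose the finite set $\mathcal M\subset\phi(\mathbb R^s)\cap I^N$ satisfies*
$$\|F(x)-F(x^0)\|\le\varepsilon\quad(x\in\mathcal M),\qquad \|F(x)-F(x')\|\ge\varepsilon/2\quad(x\ne x'\in\mathcal M).$$
*Then $|\mathcal M|\le L^{Cs}$.*

*Proof.* Let $\rho_i(u)=|F(u)-F(x_i^0)|+\delta$. Every $x\in\mathcal M$ satisfies $\sum_i\rho_i(x_i)^2\le4\varepsilon^2$. For $x,y\in\mathcal M$, put
$$\mathcal H(x,y)=\{i:\rho_i(x_i)>4L^2\rho_i(y_i)\}.$$
Say that $x$ *escapes* $y$ if $\sum_{i\in\mathcal H(x,y)}\rho_i(x_i)^2>\varepsilon^2/64$.

*Separating escaping pairs.* Draw independent $t_i\ge0$ with $t_i^2$ uniform on $[0,64\varepsilon^2]$. Let $g_i$ be the polynomial of Lemma 2 for the center $x_i^0$ and level $t_i$, with $g_i=0$ if $t_i\le L\delta$. Set
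$$G(x)=\sum_ig_i(x_i)-1 .$$
For $y\in\mathcal M$,
$$\sum_i\mathbb E\min(1,g_i(y_i))\le\sum_i\frac1{64\varepsilon^2}\int_0^\infty\min\Bigl(1,\frac{\rho_i(y_i)^4}{u^2}\Bigr)du=\sum_i\frac{\rho_i(y_i)^2}{32\varepsilon^2}\le\frac18 .$$
By Markov's inequality, $\sum_ig_i(y_i)\ge1/2$ has probability at most $1/4$.

Suppose $x$ escapes $y$. For $i\in\mathcal H(x,y)$, define
$$E_i=\Bigl\{\frac{\rho_i(x_i)}{4L}<t_i<\frac{\rho_i(x_i)}{2L}\Bigr\},\qquad\text{so that}\qquad \mathbb P(E_i)=\frac{3\rho_i(x_i)^2}{1024L^2\varepsilon^2}.$$
The sum of these probabilities lies between $1/(CL^2)$ and $1/4$. On $E_i$ we have $t_i>L\rho_i(y_i)\ge L\delta$, so Lemma 2 gives $g_i(x_i)\ge1$ and $g_i(y_i)\le L^{-4}<1/2$.

Independently of $t_i$, with probability at least $1/2$, no other $E_j$ occurs and $\sum_{j\ne i}g_j(y_j)<1/2$. The intersections of these events with $E_i$ are disjoint as $i$ varies. Hence
$$\mathbb P\bigl(G(x)\ge0>G(y)\bigr)\ge1/(CL^2).$$

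Let $\mathcal M_0$ be a maximal subset of $\mathcal M$ in which, of any two distinct points, at least one escapes the other. Choose one preimage under $\phi$ for each of its points and apply Lemma 1 to $G\circ\phi$, whose degree is at most $CL^4$. This gives $|\mathcal M_0|\le L^{Cs}$. By maximality, $\mathcal M$ is covered by the cells
$$\mathcal M_y=\{x\in\mathcal M:x\text{ does not escape }y\},\qquad y\in\mathcal M_0 .$$

*Counting within a cell.* Fix $y$ and set $b_i=4L^2\rho_i(y_i)$, so that $\|b\|\le8L^2\varepsilon$. For $x\in\mathcal M_y$, let $v_i(x)$ be $F(x_i)-F(x_i^0)$ clipped to $[-b_i,b_i]$. Clipping affects only coordinates in $\mathcal H(x,y)$, so it moves the vector by at most $\varepsilon/8$. Distinct $x,x'\in\mathcal M_y$ therefore satisfy $\|v(x)-v(x')\|\ge\varepsilon/4$.

Choose $i$ with probability $b_i^2/\|b\|^2$, and then $u$ uniformly from $[-b_i,b_i]$. The probability that $u$ lies strictly between $v_i(x)$ and $v_i(x')$ is
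$$\sum_i\frac{b_i|v_i(x)-v_i(x')|}{2\|b\|^2}\ge\frac{\|v(x)-v(x')\|^2}{4\|b\|^2}\ge\frac1{CL^4}.$$
On this event, $F(x_i^0)+u$ lies strictly between $F(x_i)$ and $F(x_i')$.

Let $z=\inf\{a\in I:F(a)>F(x_i^0)+u\}$, with $z=R$ if the set is empty. On the same event, $x_i-z$ and $x_i'-z$ have different signs in $\{-1,0,1\}$. Lemma 1 applied to $\phi_i-z$ gives $|\mathcal M_y|\le L^{Cs}$. Multiplying by the number of cells completes the proof. ∎

Now take $\delta=\sqrt{s/m}$ and $T=\lfloor T_F(\delta)\rfloor+1$. Put $\mathcal E=\kappa+Cs\log L$, with the constant of Lemma 3.

Once the supports of the factors are fixed, $\mathbf{APQB}$ is a quadratic function of $s$ variables. There are at most $\binom{rr_1}{s_1}\binom{rr_2}{s_2}\le e^\kappa$ pairs of supports.

**Step 1: estimation on the observed entries.** Fix a set $S$ of locations. Define
$$d_S(\mathbf X,\mathbf X')=\|F(\mathbf X_S)-F(\mathbf X'_S)\|,\qquad \varepsilon^2=\mathcal E+\delta^2|S| .$$
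Apply Lemma 3 to each pair of supports and take a maximal packing. It follows that every $d_S$-ball in $\mathcal X$ of radius at least $\varepsilon$ is covered by at most $e^{\mathcal E}$ balls of half its radius, centered in $\mathcal X$.

Let $\mathcal N_S\subset\mathcal X$ be a maximal set with pairwise distances greater than $2\varepsilon$. Iterating the covering bound shows that at most $e^{j\mathcal E}$ of its points lie within $2^j\varepsilon$ of $\mathbf X^*$, for each $j\ge0$. Let $\widehat{\mathbf X}^S$ maximize the likelihood of $\mathbf Y_S$ over $\mathcal N_S$, with a fixed rule for ties.

Consider
$$Z=\sum_{\mathbf X\in\mathcal N_S}e^{d_S(\mathbf X,\mathbf X^*)^2/4}\sqrt{p_{\mathbf X_S}(\mathbf Y_S)/p_{\mathbf X^*_S}(\mathbf Y_S)} .$$
By (2), each square root has expectation at most $e^{-d_S(\mathbf X,\mathbf X^*)^2/2}$. Summing over dyadic shells and using $\varepsilon^2\ge\mathcal E\ge1$,
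$$\mathbb EZ\le1+\sum_{j\ge1}e^{j\mathcal E-4^{j-2}\varepsilon^2}\le e^{C\mathcal E}.$$

Some $\mathbf X'\in\mathcal N_S$ lies within $2\varepsilon$ of $\mathbf X^*$. Since $\widehat{\mathbf X}^S$ maximizes the likelihood,
$$\log Z\ge\tfrac14d_S(\widehat{\mathbf X}^S,\mathbf X^*)^2+\tfrac12\log\frac{p_{\mathbf X'_S}(\mathbf Y_S)}{p_{\mathbf X^*_S}(\mathbf Y_S)} .$$
Taking expectations, and applying Jensen's inequality and (2), gives
$$\mathbb E\,d_S(\widehat{\mathbf X}^S,\mathbf X^*)^2\le CK(\mathcal E+\delta^2|S|).\tag{8}$$

**Step 2: extension to all entries.** Let $\gamma'=1-(1-\gamma)^{1/3}\in[\gamma/3,\gamma]$. The union of three independent Bernoulli$(\gamma')$ sets has the law of $\mathcal S$. By sampling from their conditional law given the union, the estimator can write $\mathcal S=S_1\cup S_2\cup S_3$ with three such sets. Our estimator $\widehat{\mathbf X}$ is the entrywise median of $\widehat{\mathbf X}^{S_1},\widehat{\mathbf X}^{S_2},\widehat{\mathbf X}^{S_3}$.

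For the analysis, generate $Y_{ij}$ at every location, independently of the sets, and condition on the whole array $\mathbf Y$. The three estimates are then independent and identically distributed. For $t>0$, define
$$E_t(\mathbf X)=\{(i,j):|F(X_{ij})-F(X^*_{ij})|>t\}$$
and the conditional quantities
$$\pi_{ij}=\mathbb P\bigl((i,j)\in E_t(\widehat{\mathbf X}^{S_1})\bigr),\qquad \eta_t=\mathbb E\,|E_t(\widehat{\mathbf X}^{S_1})\cap S_1| .$$

The values of $X_{ij}$ for which $(i,j)\notin E_t(\mathbf X)$ form an interval. The median falls outside it only if at least two estimates do, so
$$\mathbb E|E_t(\widehat{\mathbf X})|\le3\sum_{i,j}\pi_{ij}^2.\tag{9}$$
For fixed supports, membership in $E_t(\mathbf X)$ is determined by the signs of two quadratics. By (W), the sets $E_t(\mathbf X)$ with $\mathbf X\in\mathcal X$ have at most
$$\Pi(N)=e^\kappa\bigl(16e(1+2N/s)\bigr)^s$$
distinct intersections with any set of $N$ locations.

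Fix $u\in(0,1)$. Let $\Omega=\{(i,j):\pi_{ij}>u\}$ and $z(u)=\gamma'|\Omega|$. Since $S_2$ is independent of $S_1$,
$$uz(u)-2\eta_t\le\mathbb E\max_{\mathbf X\in\mathcal X}\Bigl(|E_t(\mathbf X)\cap\Omega\cap S_2|-2|E_t(\mathbf X)\cap\Omega\cap S_1|\Bigr).$$
Locations in $S_1\cap S_2$ contribute nonpositively and may be discarded. Given $W=\Omega\cap(S_1\triangle S_2)$, the locations of $W$ carry independent weights, equal to $+1$ or $-2$ with probability $1/2$ each. Because $(e^{1/3}+e^{-2/3})/2<1$, the exponential moment bound shows that the conditional expected maximum is at most $3\log\Pi(|W|)$.

Now $\mathbb E|W|\le2z(u)$ and $\log\Pi$ is concave. Therefore
$$uz(u)\le2\eta_t+C\kappa+3s\log(1+4z(u)/s).$$
Apply $\log y\le\beta y+\log(1/\beta)$ with $\beta=u/24$ and rearrange:
$$uz(u)\le4\eta_t+C\kappa+6s\log(1/u).$$
Integration in $u$ gives
$$\gamma'\sum_{i,j}\pi_{ij}^2=\int_0^12uz(u)\,du\le8\eta_t+C\kappa .$$

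Combine this with (9), integrate against $2t\,dt$ over $[0,\Delta]$, and average over $\mathbf Y$. By (8) and $\delta^2\,\mathbb E|S_1|\le s$,
$$\gamma'\,\mathbb E\|F(\widehat{\mathbf X})-F(\mathbf X^*)\|^2\le24\,\mathbb E\,d_{S_1}(\widehat{\mathbf X}^{S_1},\mathbf X^*)^2+C\Delta^2\kappa\le CK\mathcal E+C\Delta^2\kappa .$$
Since $\gamma'n_1n_2\ge m/3$, condition (2) gives $\mathcal R^*\lesssim_K(\mathcal E+\mathcal D\kappa)/m$. The bound $\mathcal R^*\le\mathcal D$ follows from $\ell\le\mathcal D$. This completes the proof of Theorem 1. ∎

### 3.3 Proof of Corollary 1

Suppose $F$ is quasisymmetric. If $|c-b|>|b-a|$, the first ratio in (3) is less than one. Otherwise $2b-c$ lies between $a$ and $b$, and
$$|F(c)-F(b)|\le C_F|F(b)-F(2b-c)|\le C_F|F(b)-F(a)| .$$
Thus $T_F(\delta)\le\max(1,C_F)$ for all $\delta$, and Theorem 1 gives $\mathcal R^*=O(\kappa/m)$.

Conversely, suppose $T_F(\delta)$ is below a fixed integer $T$ for all $\delta$. Apply (7) with $|V|=2|U|$ and let $\delta\to0$. This gives quasisymmetry with $C_F=2^kL$.

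Since $T_F$ is nonincreasing in $\delta$, a response that is not quasisymmetric must have $T_F(\delta)\to\infty$ as $\delta\to0$. Theorem 1 then gives $m\mathcal R^*\to\infty$. ∎

### 3.4 Proof of Theorem 2

We use the classical device by which a sinusoid reads the digits of its parameter [18]. Let $h=\lfloor\log_8n\rfloor$ and $\Delta=\sqrt{\mathcal D/2}$. Take $p_x=N(F(x),1/4)$, where
$$F(x)=\frac\Delta2\,\operatorname{clip}_{[-1,1]}\Bigl(\sqrt2\,\sin(2\pi\,8^{h-1}x/R)\Bigr).$$
This model is $2$-regular and has the stated Lipschitz constant.

Assume $s_1\ge s_2$, and repeat Step 1 of Section 3.1 with $\mathbf H$ replaced by the single column $(8^{l-h})_{l=1}^h$. There is enough room because $kh\le r_1\log_8n\le n$.

Fill the first $k$ rows of $\mathbf P$ with numbers $\xi/4$, where $\xi=\sum_{l=1}^hd_l8^{-l}$ and all digits $d_l\in\{1,5\}$ are chosen independently. The entry of $\mathbf X$ associated with $\xi$ and $l$ is $R\xi8^{l-h}\in I$. The fractional part of $8^{l-1}\xi$ lies in $[d_l/8,(d_l+1)/8]$. The response at that entry is therefore $\Delta/2$ if $d_l=1$ and $-\Delta/2$ if $d_l=5$.

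The data depend on $\mathbf X$ only through $F(\mathbf X)$, which now contains $N=khr\gtrsim s\log n$ free signs. The argument for (4) applies unchanged. ∎

### 3.5 Proof of Corollary 2

Here $F=f/(2\sigma)$ and $K=2$. Moreover $\mathcal R_f^*=4\sigma^2\mathcal R^*$, $\mathcal D=\Delta_f^2/(2\sigma^2)$, and $T_F(\delta)=T_f(2\sigma\delta)$. The general formula follows from Theorem 1. For the table, it remains to estimate $T_f(\delta)$ on $[-1,1]$ for small $\delta$. In every case $T_f(\delta)\le2/\delta$.

*Identity.* The product of the two ratios in (3) is at most one, so $T_f(\delta)\le1$.

*The link $\max(x,\alpha x)$.* The triple $(-1,0,\sqrt{\alpha+\delta})$ gives $T_f(\delta)\ge(\alpha+\delta)^{-1/2}$. All slopes lie in $[\alpha,1]$, so $T_f(\delta)\le1/\alpha$.

*Clipping and rounding.* For clipping, the triple $(1,\frac12,\frac12-\sqrt\delta)$ gives $T_f(\delta)\ge1/(2\sqrt\delta)$. For rounding, the triples $(0,\frac12-\eta,\frac12+\eta)$ with $\eta\to0$ give $T_f(\delta)\ge1/\delta$.

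*The link $\operatorname{sgn}(x)e^{-1/|x|}$.* Let $\lambda=\log(1/\delta)\ge4$. The triple $(0,\ 1/\lambda,\ 1/(\lambda-\sqrt\lambda))$ has ratios $\sqrt\lambda-1$ and $(e^{\sqrt\lambda}-1)/2$. Hence $T_f(\delta)\ge\sqrt\lambda-1$.

For the upper bound, note that $f'(x)=x^{-2}e^{-1/|x|}$ and $|f''(x)|\le x^{-4}e^{-1/|x|}$. The latter is at most $\lambda^2f'(x)$ when $|x|\ge1/\lambda$, and at most $\lambda^4\delta$ otherwise. Thus $\log(f'+\delta)$ is $\lambda^4$-Lipschitz.

If the first ratio in (3) exceeds $2\lambda^4$, then $|c-b|\le\lambda^{-4}$. Comparing the integrals of $f'+\delta$ over the two intervals of length $|c-b|$ that meet at $b$ gives
$$|f(c)-f(b)|\le e\,(|f(b)-f(a)|+\delta).$$
Hence $T_f(\delta)\le2\lambda^4$, and $\log(1+T_f(\delta))\asymp\log\log(1/\delta)$.

Substituting $\delta=2\sqrt{s/m}$ yields the table. ∎
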